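\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{openproblem*}{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\trans}{\mathsf T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cF}{\mathcal F}
\setlist{nosep,leftmargin=*}

\title{The Price of Realized Lags: Sharp Limits on Gaussian Benchmarks
for Changes in Network Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for changes in network transmission are often proved in a
Gaussian benchmark where all dates are equally informative. On an observed
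path the regressor is built from realized lags, and it is occasionally close
to zero. Papamichalis, Ruane, and Papamichalis ask whether the benchmark
thresholds can still be attained, and whether the benchmark can be
transferred to the path. Both answers are negative in general. We quantify
the loss for a stable Gaussian autoregression on a fixed network of rank $k$,
with $n$ outcome replications per date. Deciding between two known strengths
$\varsigma$ apart, in each of $J$ windows of $h$ dates, has threshold
$n\varsigma^2\asymp J^{2/(kh)}-1$. This exceeds the benchmark order
$(\log J)/h$ when $h=o(\log J)$, so attribution and localization have an
unavoidable gap. For $T$ arbitrary strengths in an interval of half-width
$R/\sqrt n$, with $R$ bounded away from zero, any simulation of the benchmark
inflates its noise by at least the order $a/\sqrt{\log a}$, where
$a=\min\{T^{1/k},R+\log\log T\}$. This order is attained when $k\ge2$ or the
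network matrix squares to zero. In the latter case, for fixed $R$, the optimal
factor is asymptotic to an explicit constant times
$\log\log T/\sqrt{\log\log\log T}$. The upper bounds take the network and the
noise covariance as known. The lower bounds persist when these are unknown and
network reports are available.
\end{abstract}

\medskip
\noindent\textit{Keywords:} comparison of experiments; change attribution;
network autoregression; minimax lower bounds; analytic continuation.

\section{Introduction}

An analyst who suspects that transmission through a network has changed
usually has one history to work with. Current outcomes are regressed on a
network average of the previous outcomes, and the task is to date the
movements of the coefficient and to separate them from rewiring. The regressor
in this exercise is itself random. At most dates it has ordinary size. At a
few it nearly vanishes, and those dates say little about strength however well
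the network is measured.

The available theory sets this feature aside. \citet{PRP}, henceforth PRP,
obtain detection, attribution, and localization thresholds in a Gaussian
sequence benchmark (their Theorem~6.4). They transfer these thresholds to a
replicated design whose lag vector is held fixed (Proposition~6.9). For
realized lags they give a valid test (Theorem~6.8) and leave two matters open.
Their Open Problem asks for a procedure that matches the benchmark thresholds
up to constants on one path, or a proof that a gap is unavoidable. Their
Section~S15 leaves open whether the transfer extends to the observed
autoregression.

Three questions follow. First, which benchmark thresholds survive realized
lags? Second, if the benchmark noise may be enlarged, how large must it be
before every benchmark procedure can be run on the path? Third, which features
of the network determine that price?

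The obstacle lies in the two tails of the exposure. For a network of rank $k$,
its norm is below $u$ with probability of order $u^k$, so testing errors decay
polynomially in the jump size where benchmark errors have Gaussian decay. The
upper tail matters for a less evident reason. In a one-date version of the
problem, it makes the mean of every bounded statistic analytic in a strip of
fixed width. A simulation that is accurate enough for $T$ dates then remains
accurate to a distance of order $\log\log T$ \emph{outside} the parameter
interval, where the polynomial testing errors contradict it. A construction
that uses the rare large exposures shows that, for most networks, this
argument gives the true order.

Table~\ref{tab:neighbors} lists the closest work. Comparison of experiments
goes back to \citet{Blackwell} and \citet{LeCam}; see \citet{Torgersen}.
Equivalence theorems for time series assume a smooth parameter
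\citep{GN,BMR}, whereas here strength may move at every date, as it may in the
transfer theorem of PRP. \citet{LBP1,LBP2} simulate one location model from
another by repairing a signed kernel. For Laplace, Erlang, uniform, and
Gaussian sources they obtain noise inflation that is polylogarithmic in the
precision. We borrow the signed-kernel viewpoint, treat a source with
polynomial tails, and prove matching lower bounds. The small-ball effect is the
``deep fade'' of communication theory \citep[Ch.~3]{TV}. It does not appear in
localization rates expressed through the inverse squared jump
\citep{Rinaldo,Verzelen}. Two further ingredients are known: compensation of
erasures by a Doeblin minorization \citep{MS}, and the exponential loss of
digits under analytic continuation along a strip \citep{Trefethen}.

\begin{table}[t]
\centering\small
\caption{Closest comparisons of experiments.}
\label{tab:neighbors}
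\begin{tabular}{llll}
\toprule
& lags & parameter & conclusion\\
\midrule
pinned design of PRP & fixed & arbitrary local path & equivalence\\
time-series equivalence & realized & smooth function & equivalence\\
single-sample reductions & none & arbitrary coordinates & polylogarithmic inflation suffices\\
\textbf{this paper} & realized & arbitrary bounded path & matching bounds ($k\ge2$ or $B^2=0$)\\
\bottomrule
\end{tabular}
\end{table}

There are three contributions, all for a stable Gaussian autoregression with a
fixed network matrix $B$ and $n$ replications per date. First, thresholds:
resolving $J$ binary strength alternatives from $h$ dates each has sharp order
$n\varsigma^2\asymp J^{2/(kh)}-1$. This settles the Open Problem in favor of a
gap, although detection of one block with known levels has none
(Theorem~\ref{thm:change}). Second, transfer: on intervals at least of the
local size $n^{-1/2}$, no bounded noise inflation suffices for any nonzero
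network, and we find the optimal order when $k\ge2$ or $B^2=0$
(Theorem~\ref{thm:order}). Third, the constant: when $B^2=0$ and the scaled
interval is $o(T^{1/k})$, the optimal inflation is determined to first order by
the rank and the largest singular value (Theorem~\ref{thm:constant}). The upper
bounds take $B$ and the covariance as known, and the lower bounds do not need
this restriction. Proofs are in the Supplement.

\paragraph{Notation.}
$\norm\cdot$ is the Euclidean or spectral norm. The $N(0,s^2)$ density is
$\phi_s$, the standard normal distribution function is $\Phi$, and
$\bar\Phi=1-\Phi$. We write $Z$ for a standard normal variable and $\chi_k$ for
the norm of a standard normal vector in $\R^k$. Positive constants $c,C$ may
change between occurrences. They never depend on $n$, $T$, $J$, $h$, or the
strength path.

\section{The observed path}
\label{sec:model}

\subsection{Outcome model}

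We observe $x_0\sim N_d(0,I)$ and, for $t=1,\ldots,T$,
\begin{equation}
x_{t,i}=\beta_tBx_{t-1}+\xi_{t,i},\qquad i=1,\ldots,n,\qquad x_t=x_{t,1},
\label{eq:model}
\end{equation}
where the $\xi_{t,i}$ are iid $N_d(0,I)$ and independent of $x_0$. The data
through date $t$ generate $\cF_t$.

\begin{description}
\item[(A) Fixed stable network.] The matrix $B$ is known, has rank $k\ge1$, and
satisfies $\sup_j\norm{B^j}<\infty$. The strength path is deterministic, with
$|\beta_t|\le\bar\beta<1$.
\end{description}

Taking $B=W$, a row-normalized network, gives a submodel of the outcome--report
experiment of PRP. In this submodel composition is fixed, the outcome nuisance
coefficients are zero, and the covariance is the identity. The reports then
have a law free of $(\beta_t)$ and are independent of the outcomes.
\emph{Every lower bound below therefore holds in their full experiment.} If $W$
is row-stochastic, projecting onto $\ind^\perp$ removes arbitrary date
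intercepts and gives \eqref{eq:model} again, with $B$ the compression of $W$ to
that subspace.

The replications can also be read as nodes. Give each node $n-1$ followers that
copy its row of $W$ and on which no node places weight. Then \eqref{eq:model}
is one path on $nd$ nodes with a single outcome per node and date.

\subsection{Datewise information}

Call $g_t=\norm{Bx_{t-1}}$ the \emph{gain}. Fix a baseline $\beta_0$, let
$\bar x_t$ be the average of the replications, and put
\[
\theta_t=\sqrt n(\beta_t-\beta_0),\qquad
\widehat\theta_t=\sqrt n\{g_t^{-2}\bar x_t^\trans Bx_{t-1}-\beta_0\}.
\]
Then
\begin{equation}
\widehat\theta_t=\theta_t+Z_t/g_t,\qquad Z_t\mid\cF_{t-1}\sim N(0,1),
\label{eq:stat}
\end{equation}
and the likelihood is proportional to
$\prod_t\exp\{-g_t^2(\widehat\theta_t-\theta_t)^2/2\}$. The conditional
information for $\beta_t$ is $ng_t^2$, whose mean is of order $n$. Let
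$\sigma_1\ge\cdots\ge\sigma_k>0$ be the nonzero singular values of $B$, and
define
\[
\bar\sigma^2=\sum_{j\ge0}\bar\beta^{2j}\norm{B^{j+1}}^2 .
\]

\subsection{Two-tier networks and a worked example}

Suppose that suppliers have no retained row and that buyers place weight only
on suppliers. Then $B^2=0$ and $\bar\sigma=\sigma_1$. With two suppliers and
one buyer who weights them equally, $k=1$ and $\sigma_1=1/\sqrt2$. We return to
this three-node example below.

\section{Change thresholds on the observed path}
\label{sec:change}

Fix $J$ disjoint windows of $h$ consecutive dates, each immediately preceded by
a date that lies in no window. On window $j$, strength equals one of two known
values that differ by $\varsigma$, according to a label $v_j\in\{0,1\}$.
Elsewhere it is known.

This submodel underlies two of the tasks of PRP. For attribution, let
composition change at the start of each window, and let $v_j$ record whether
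strength jumps as well. For localization, space the windows widely and let
change $j$ occur at one end or the other of window $j$. An estimator with all
errors below $h/2$ then recovers $v$.

\begin{theorem}[Sharp change thresholds]
\label{thm:change}
Assume (A) and fix $\alpha\in(0,1/2)$. There are constants $c,C,J_0$, depending
only on $(B,\bar\beta,\alpha)$, such that the following hold for all
$n,h\ge1$ and $J\ge J_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\varsigma^2\le c\{J^{2/(kh)}-1\}$, every possibly randomized rule
$\widehat v$ has $\min_vP_v(\widehat v=v)\le\alpha$.
\item If $n\varsigma^2\ge C\{J^{2/(kh)}-1\}$, the windowwise likelihood-ratio
rule has $\min_vP_v(\widehat v=v)\ge1-\alpha$.
\item Consider testing a known constant path against the $M\ge2$ paths obtained
by adding $\varsigma$ on one of $M$ given blocks of length $\Delta$. If
$n\Delta\varsigma^2\ge C\log M$, some test has both error probabilities at most
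$\alpha$.
\end{enumerate}
Parts (a) and (b) also hold for a known sequence $B_t$ taken from a fixed
finite set of rank-$k$ matrices with uniformly bounded products. The constants
then depend on that set.
\end{theorem}

In the benchmark with $n$ copies and unit noise, the best success probability
for the window problem is $\Phi(\sqrt{nh}\,\varsigma/2)^J$. Its threshold is
therefore $n\varsigma^2\asymp(\log J)/h$. The two thresholds have the same
order exactly when $h\gtrsim\log J$. Solving for $h$, the localization scale
\[
\frac{\log J}{n\varsigma^2}
\qquad\text{is replaced by}\qquad
\frac{\log J}{\log(1+n\varsigma^2)} .
\]
In the three-node example, exact localization between adjacent dates needs
$n\varsigma^2\gtrsim J^2$, against $\log J$ in the benchmark.

The gap occurs at horizons that PRP allow. Let $n\to\infty$ with $\varsigma$
fixed, $\log J\asymp n^{1/4}$, and $T=J^2$. The benchmark locates every change
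of this submodel exactly, with probability tending to one. On the observed
path, every estimator has a worst case in which it misses some change by order
$n^{1/4}/\log n$ dates, with probability at least $1-\alpha$. By part (c), the
benchmark order for detection remains attainable when the levels are known.

\section{Transfer to the benchmark}
\label{sec:transfer}

Now let each $\beta_t$ range freely over
$[\beta_0-\varpi,\beta_0+\varpi]\subset[-\bar\beta,\bar\beta]$. Equivalently,
$\theta_t\in[-R,R]$ with $R=\sqrt n\,\varpi$. The benchmark with
\emph{inflation} $\nu$ observes
\[
X_t=\theta_t+\nu\zeta_t,\qquad \zeta_1,\ldots,\zeta_T\ \text{iid }N(0,1),
\]
and so has information $n/\nu^2$ for each $\beta_t$. Fix $\epsilon\in(0,1)$.
Call $\nu$ \emph{attainable} if some parameter-free Markov kernel maps the data
\eqref{eq:model} to within total variation $\epsilon$ of this law, for every
path. Every benchmark guarantee then carries over with its probability reduced
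by at most $\epsilon$. Adding noise shows that any value above an attainable
one is attainable. Let $\nu_*$ be the infimum of the attainable values.

\subsection{The optimal order}

\begin{theorem}[Noise inflation]
\label{thm:order}
Assume (A) and fix $R_0>0$. There are constants $c,C,T_0$, depending only on
$(B,\bar\beta,\epsilon,R_0)$, such that for $T\ge T_0$, $R\ge R_0$, and
\[
a=\min\{T^{1/k},\ R+\log\log T\},
\]
the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\nu_*\ge c\,a/\sqrt{\log a}$.
\item If $k\ge2$ or $B^2=0$, then $\nu_*\le C\,a/\sqrt{\log a}$.
\end{enumerate}
\end{theorem}

Thus $\nu_*\to\infty$ for every nonzero network. This includes the case of
fixed $R$ and $T=o(n)$, which satisfies the local condition under which PRP
prove equivalence for the pinned design. Table~\ref{tab:regimes} shows the
three regimes.

\begin{table}[t]
\centering\small
\caption{Optimal inflation when $k\ge2$ or $B^2=0$.}
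\label{tab:regimes}
\begin{tabular}{lll}
\toprule
scaled half-width & order of $\nu_*$ & binding obstruction\\
\midrule
$R_0\le R\le\log\log T$ & $\log\log T/\sqrt{\log\log\log T}$ & analytic continuation\\
$\log\log T\le R\le T^{1/k}$ & $R/\sqrt{\log R}$ & testing the two endpoints\\
$R\ge T^{1/k}$ & $T^{1/k}/\sqrt{\log T}$ & smallest gain on the path\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The exact constant}

\begin{theorem}[First-order asymptotics]
\label{thm:constant}
Assume (A), and let $T\to\infty$. The quantities $n,\beta_0,\varpi$ may vary
with $T$, subject to $R\ge R_0>0$ and $R=o(T^{1/k})$. Put
\[
\bar a=R+\frac{2}{\pi\bar\sigma}\log\log T .
\]
Then
\[
\nu_*\ge\{1+o(1)\}\,\frac{\bar a}{\sqrt{2k\log\bar a}},
\]
and equality holds if $B^2=0$.
\end{theorem}

Two special cases for $B^2=0$ are worth recording. For fixed $R$,
\[
\nu_*\sim\frac{\sqrt2}{\pi\sigma_1\sqrt k}\,
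\frac{\log\log T}{\sqrt{\log\log\log T}},
\]
and in the three-node example the constant is $2/\pi$. For fixed $\varpi$, with
$n\to\infty$, $n^{k/2}=o(T)$, and $\log\log T=o(\sqrt n)$,
\[
\frac{n}{\nu_*^2}\sim\frac{k\log n}{\varpi^2}.
\]
In that regime, $n$ replications per date can reproduce only order $\log n$
benchmark copies. The rank enters through the lower tail of the gain, and
$\sigma_1$ through its upper tail.

\section{Boundaries of the results}

\paragraph{The information floor.}
Condition (E4) of PRP would impose $g_t\ge c$ at every date, and adding noise
to \eqref{eq:stat} would then attain $\nu=1/c$. Realized Gaussian lags satisfy
no such floor. Theorem~6.8 of PRP, which motivates their Open Problem, does not
assume one.

\paragraph{The choice of lag.}
If the next lag is the average of the replications, rescaling by $\sqrt n$
gives \eqref{eq:model} with $n=1$, provided the initial state is scaled in the
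same way. For bounded $n$ the threshold gap disappears, because
$n\varsigma^2$ is bounded. Theorem~\ref{thm:order} still rules out a bounded
inflation.

\paragraph{What is assumed known.}
We give no matching procedure for unknown composition, own-lag coefficients, or
covariances. The upper bounds in Theorem~\ref{thm:change} also assume known
levels and windows. They show that the lower bounds are sharp in the submodels
where they are proved.

\begin{openproblem*}
Determine the order of $\nu_*$ for fixed $R$ when $k=1$ and $B^2\ne0$, which
includes the scalar autoregression. Our lower bound applies there. Our
construction does not, because it needs a lower bound on the gain whose law is
free of the parameter.
\end{openproblem*}

\section{Conclusion}

Realized lags separate a network path from its Gaussian benchmark even when the
network is known. For many changes with known levels, they replace the
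signal-to-noise ratio by its logarithm in the localization scale. For transfer
of the whole benchmark on a local interval, they force an unbounded inflation.
When $k\ge2$ or $B^2=0$, that inflation is only
$\log\log T/\sqrt{\log\log\log T}$ in order. The latter law concerns very long
horizons. The polynomial losses set in much earlier when the network has small
rank.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Bounds on the gain}

\begin{lemma}
\label{lem:gain}
Assume (A).
\begin{enumerate}[label=\textup{(\alph*)}]
\item $E(\norm{x_{t+j}}^2\mid x_t)\le C(1+\norm{x_t}^2)$ and
$E\norm{x_t}^2\le C$. The gain $g_t$ is stochastically dominated by
$\bar\sigma\chi_k$.
\item If $x$ is Gaussian with any mean and covariance at least $I/2$, then
$P(\norm{Bx}\le u)\le Cu^k$.
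\item For $u\le1$, the set $\{x:\norm x\le1,\ \norm{Bx}\le u\}$ has volume at
least $cu^k$.
\item For any set $I$ of dates and any $s>0$,
$E\exp(-s\sum_{t\in I}g_t^2)\le(1+2s\sigma_k^2)^{-k|I|/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi_{0,1}=x_0$, we have
$x_t=\sum_{j=0}^t\beta_t\cdots\beta_{t-j+1}B^j\xi_{t-j,1}$. Such expansions give
the moment bounds. They also show that $Bx_t$ is centered Gaussian on a
$k$-dimensional space with covariance at most $\bar\sigma^2I$. This proves (a).

Let $\Pi$ project onto the row space of $B$, so that
$\sigma_k\norm{\Pi x}\le\norm{Bx}\le\sigma_1\norm{\Pi x}$. Part (b) holds
because $\Pi x$ has a bounded density on that space. The set in (c) contains
the product of a ball of radius $\min(u/\sigma_1,1/2)$ in the row space and a
ball of radius $1/2$ in the kernel. For (d), a Gaussian integral gives
$Ee^{-s\norm{Bx}^2}\le(1+2s\sigma_k^2)^{-k/2}$ when $x$ has identity covariance
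and any mean. Apply this conditionally, starting from the last date in $I$.
\end{proof}

The moment bounds and parts (b)--(d) hold in the same way for the sequences
$B_t$ of Theorem~\ref{thm:change}, with $g_t=\norm{B_tx_{t-1}}$ and with
$\sigma_k$ minimized over the finite set. The next section uses nothing else
about $B$.

\section{Proof of the change thresholds}
\label{sec:si-change}

Write $\lambda=n\varsigma^2$. We use the elementary inequality
\begin{equation}
uw-1\le(w+1)(u-1)\qquad(u\ge w\ge1).
\label{eq:elem}
\end{equation}

\paragraph{1. Overlap in one window.}
Let a window start at date $\tau$, and condition on $\cF_{\tau-2}$ with
$\norm{x_{\tau-2}}\le L$. Let $P_0,P_1$ be the laws of the data at dates
$\tau-1,\ldots,\tau+h-1$ under the two labels. We claim that
\begin{equation}
\int\min(dP_0,dP_1)\ge\tfrac12(1+C_L\lambda)^{-kh/2}.
\label{eq:overlap}
\end{equation}
Suppose first that $\lambda\le1$. The Kullback--Leibler divergence is
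$\frac\lambda2\sum_tEg_t^2\le C\lambda h$. The inequality
$\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{Tsybakov},
together with $e^{2C\lambda}\le1+e^{2C}\lambda$, gives \eqref{eq:overlap}.

Now let $\lambda>1$. The minimum of two products is at least the product of the
minima. Restrict the integral to paths on which $\norm{x_t}\le1$ at all $h+1$
dates and $g_t\le\lambda^{-1/2}$ at the $h$ window dates. On these paths, both
transition densities of the first replication exceed a constant $c_L>0$. At a
window date, the other replications have mean vectors at distance at most
$\sqrt n\,\varsigma g_t\le1$, so their overlap is at least $2\bar\Phi(1/2)$. By
Lemma~\ref{lem:gain}(c), the integral is at least $c^{h+1}\lambda^{-kh/2}$ for
some $c\in(0,1)$ depending on $L$. This is at least $(C_L\lambda)^{-kh/2}$.

\paragraph{2. The number of wrong labels.}
Give $v$ the uniform prior, and let $N$ be the number of labels that a rule
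gets wrong. The likelihood factorizes over windows, so the labels are
independent given the data. Let $e_j\le1/2$ be the smaller posterior
probability for label $j$. It depends only on the data through the end of
window $j$. Since $1-e^{-1}\ge1/2$,
\[
E(e^{-N}\mid\text{data})\le\prod_j(1-e_j/2).
\]
Let $\tau_j$ be the start of window $j$, and put
$A_j=\{\norm{x_{\tau_j-2}}\le L\}$. By \eqref{eq:overlap}, on $A_j$,
\[
E(e_j\mid\cF_{\tau_j-2})\ge p:=\tfrac14(1+C_L\lambda)^{-kh/2}.
\]
Window $j-1$ ends no later than $\tau_j-2$. Successive conditioning therefore
shows that $\prod_j(1-e_j/2)(1-p/2)^{-\ind_{A_j}}$ has mean at most one. By
Lemma~\ref{lem:gain}(a) and Markov's inequality, we can fix $L$ so that
$P(\sum_j\ind_{A_j}<J/2)\le\alpha/2$. Hence, for every $J\ge1$,
\begin{equation}
P(N\le Jp/8)\le\frac\alpha2+e^{Jp/8}(1-p/2)^{J/2}\le\frac\alpha2+e^{-Jp/8}.
\label{eq:count}
\end{equation}

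\paragraph{3. Part (a).}
Put $K=32\log(2/\alpha)$. By \eqref{eq:count}, $P(N=0)\le\alpha$ whenever
$C_L\lambda\le(J/K)^{2/(kh)}-1$. For $J\ge K^2$, apply \eqref{eq:elem} with
$u=(J/K)^{2/(kh)}$ and $w=K^{2/(kh)}\le K^2$. This gives
\[
(J/K)^{2/(kh)}-1\ge\frac{J^{2/(kh)}-1}{K^2+1},
\]
which proves (a).

\paragraph{4. Part (b).}
Let $p_0,p_1,p_{1/2}$ be the date-$t$ transition densities at the two strengths
and at their midpoint. Then
\begin{equation}
\sqrt{p_0p_1}=p_{1/2}\exp(-\lambda g_t^2/8).
\label{eq:mid}
\end{equation}
Let $\Lambda$ be the likelihood ratio of a window. The two error probabilities
are at most $E_0\Lambda^{1/2}=E_1\Lambda^{-1/2}$. By \eqref{eq:mid} and
Lemma~\ref{lem:gain}(d) under the midpoint path, this is at most
$(1+\lambda\sigma_k^2/4)^{-kh/2}$. A union bound shows that
$\lambda\sigma_k^2/4\ge(J/\alpha)^{2/(kh)}-1$ suffices. For $J\ge1/\alpha$,
\eqref{eq:elem} bounds the right side by $(\alpha^{-2}+1)\{J^{2/(kh)}-1\}$.

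\paragraph{5. Part (c).}
Reject when some block likelihood ratio $\Lambda_m$ is at least $M/\alpha$. The
size is at most $\alpha$ by Markov's inequality. Under alternative $m$, let $S$
be the sum of $g_t^2$ over the block. Lemma~\ref{lem:gain}(d) with $s=1/c$
gives
\[
P(S\le c\Delta)\le\{e(1+2\sigma_k^2/c)^{-k/2}\}^\Delta\le\alpha/2
\]
for small $c$. By \eqref{eq:mid}, $E(\Lambda_m^{-1/2}e^{\lambda S/8})=1$. Hence
\[
P(\Lambda_m<M/\alpha,\ S>c\Delta)\le(M/\alpha)^{1/2}e^{-c\lambda\Delta/8},
\]
which is at most $\alpha/2$ when $\lambda\Delta\ge C\log M$. \qed

\section{Proof of the lower bounds on inflation}

\subsection{Two points inside the interval}

\begin{lemma}
\label{lem:twopoint}
There are constants $c,C$ such that
$\nu_*\ge r/\sqrt{2k\log r+C}$ whenever $1\le r\le\min(R,cT^{1/k})$.
\end{lemma}

\begin{proof}
Take $\theta_t=\pm r$ at even dates and $\theta_t=0$ at odd dates. This is the
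window problem with $h=1$, $J=\lfloor T/2\rfloor$, and $\lambda=4r^2$. Use
\eqref{eq:count} with $\alpha=(1-\epsilon)/3$. Here $p\ge c'r^{-k}$, so for
small $c$ every rule satisfies $P(N\le Jp/8)\le\alpha$.

In the benchmark, the sign rule has $N\le J\bar\Phi(r/\nu)/\alpha$ with
probability at least $1-\alpha$. If $\nu$ is attainable, the transferred rule
satisfies the same inequality with probability at least
$1-\alpha-\epsilon=2\alpha$. Therefore $\bar\Phi(r/\nu)>\alpha p/8$. The bound
$\bar\Phi(y)\le e^{-y^2/2}$ finishes the proof.
\end{proof}

\subsection{Two points outside the interval}

\begin{lemma}
\label{lem:continue}
Fix $0<b<1/\bar\sigma$ and $\eta\in(0,1)$, and put
\[
r=R+\frac{2b}\pi(1-\eta)\log\log T,\qquad
\nu=\frac r{\sqrt{2k(1+\eta)\log r}} .
\]
For large $T$, uniformly over $R_0\le R\le(\log\log T)^2$, the value $\nu$ is
not attainable.
\end{lemma}

\begin{proof}
Consider the auxiliary experiment that observes $G\sim\bar\sigma\chi_k$ and $V$,
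where $V\mid G\sim N(\theta,G^{-2})$ and $\theta\in\R$. For a test
$\psi(G,V)\in[0,1]$, put $F(\theta)=E_\theta\psi-\Phi(\theta/\nu)$.

\paragraph{1. No test reproduces the benchmark power function.}
We claim that, for large $T$ and every $\psi$,
\begin{equation}
\sup_{|\theta|\le R}|F(\theta)|\ge T^{-1/3}.
\label{eq:dist}
\end{equation}
For real $v,u,y$ we have
$|\phi_s(v-u-\mathrm iy)|=e^{y^2/(2s^2)}\phi_s(v-u)$. Hence $F$ extends
analytically to the strip $|\operatorname{Im}z|<b$, where
\[
|F|\le Ee^{G^2b^2/2}+e^{b^2/(2\nu^2)}\le C.
\]
Suppose that \eqref{eq:dist} fails. The map $w=\tanh\{\pi(z-R+R_0)/(4b)\}$
sends the strip onto the unit disc and $[R-2R_0,R]$ onto a fixed segment
$[-w_0,w_0]$.

The two-constants theorem \citep[Ch.~4]{Ransford} states that an analytic
function bounded by $C\ge1$ on the disc, and by $\delta\le1$ on this segment,
is bounded by $C\delta^{\omega}$. Here $\omega$ is the harmonic measure of the
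segment in the slit disc. On $|w|\le1/2$ we have $\omega\ge c$. Hadamard's
three-circles theorem then gives
\[
|F|\le CT^{-c(1-|w|)}\qquad(1/2\le|w|<1).
\]
Since $1-\tanh y\ge e^{-2y}$ for $y\ge0$, the point $z=r$ has
$1-|w|\ge c(\log T)^{\eta-1}$. The same argument applies at $-r$. As
$r=O\{(\log\log T)^2\}$,
\[
|F(\pm r)|\le C\exp\{-c(\log T)^\eta\}=o(r^{-k}).
\]
Also $\bar\Phi(r/\nu)\le r^{-k(1+\eta)}$. So $\psi$ tests $-r$ against $r$ with
total error $o(r^{-k})$. But every test has total error at least
\[
E\{2\bar\Phi(Gr)\}\ge2\bar\Phi(1)P(G\le1/r)\ge cr^{-k}.
\]
This contradiction proves \eqref{eq:dist}.

\paragraph{2. A separating decision problem.}
The functions $\theta\mapsto E_\theta\psi$ form a convex subset of $C[-R,R]$.
By \eqref{eq:dist} and the Hahn--Banach theorem, there is a signed measure
$\mu$ on $[-R,R]$, with $|\mu|$ a probability measure, such that
\begin{equation}
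\int\Phi(\theta/\nu)\,d\mu\ge\sup_\psi\int E_\theta\psi\,d\mu+T^{-1/3}
=EU(G)+T^{-1/3}.
\label{eq:sep}
\end{equation}
Here
\[
U(g)=\int\Big\{\int\phi_{1/g}(v-\theta)\,\mu(d\theta)\Big\}_+dv\in[0,1].
\]
The function $U$ is nondecreasing, because a smaller gain can be simulated by
adding noise.

Let $\chi=d\mu/d|\mu|\in\{-1,1\}$, and draw the $\theta_t$ independently from
$|\mu|$. Decisions $d_t\in\{0,1\}$ earn the payoff
$S=\sum_t\chi(\theta_t)d_t$. In the benchmark, the rule $d_t=\ind\{X_t>0\}$
gives
\begin{equation}
S=T\int\Phi(\theta/\nu)\,d\mu+O_P(\sqrt T).
\label{eq:pay1}
\end{equation}

\paragraph{3. The payoff on the observed path.}
The posterior of $(\theta_t)$ is a product whose $t$th factor depends only on
$(g_t,\widehat\theta_t)$. Put $m_t=[E\{\chi(\theta_t)\mid\text{data}\}]_+$.
Given the data and any decisions based on them, $S$ has mean at most
$\sum_tm_t$ and variance at most $T$. By \eqref{eq:stat},
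$E(m_t\mid\cF_{t-1})=U(g_t)$, so the martingale $\sum_t\{m_t-U(g_t)\}$ has
variance at most $T$. By Lemma~\ref{lem:gain}(a), $EU(g_t)\le EU(G)$.

It remains to bound the variance of $\sum_tU(g_t)$. Under the prior, $(x_t)$ is
a Markov chain. Fix the future strengths and start the chain from $x$ or from
$x'$. After $j\ge1$ steps the two laws are Gaussian, with a common covariance
at least $I$ and with means within $C\bar\beta^j\norm{x-x'}$ of each other.
This also bounds their total variation distance, and the bound survives
averaging over the strengths. Hence, for $0\le f\le1$, the map
$x\mapsto E\{f(x_{t+j})\mid x_t=x\}$ is $C\bar\beta^j$-Lipschitz, and
\[
|\operatorname{Cov}\{f(x_t),f(x_{t+j})\}|\le C\bar\beta^jE\norm{x_t}
\le C\bar\beta^j.
\]
The variance of $\sum_tU(g_t)$ is therefore $O(T)$. Every rule on the path thus
satisfies
\begin{equation}
S\le T\,EU(G)+O_P(\sqrt T),
\label{eq:pay2}
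\end{equation}
uniformly over rules and over $\mu$.

By \eqref{eq:sep}, the leading terms of \eqref{eq:pay1} and \eqref{eq:pay2}
differ by at least $T^{2/3}$. The worst-case total variation error of every
kernel therefore tends to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a) and of the lower bound in
Theorem~\ref{thm:constant}]
If $R\le(\log\log T)^2$, apply Lemma~\ref{lem:continue}. For the first-order
bound, let $b\uparrow1/\bar\sigma$ and $\eta\downarrow0$. If
$R>(\log\log T)^2$, apply Lemma~\ref{lem:twopoint} with
$r=\min(R,cT^{1/k})\asymp a$. When $R=o(T^{1/k})$, this choice is
$r=R\sim\bar a$.
\end{proof}

\section{A kernel for one date}

\begin{lemma}
\label{lem:kernel}
Let $G$ have a known law that stochastically dominates $\sigma|Z|$ and
satisfies $P(G\le u)\le C_0u^\kappa$ for all $u>0$, where $\sigma,\kappa>0$.
Observe $G$ and $V$, with $V\mid G\sim N(\theta,G^{-2})$. Fix $b>1/\sigma$ and
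$0<\eta<1/10$. For $R>0$ and $0<\delta\le1/e$, put
\[
a=R+\frac{2b}\pi\log\log\frac1\delta,\qquad
s=a^{1-\eta},\qquad
\rho=\frac{(1+3\eta)a}{\sqrt{2\kappa\log a}},\qquad
\nu^2=\rho^2+s^2 .
\]
If $a\ge a_0(C_0,\kappa,\sigma,b,\eta)$, some Markov kernel maps $(G,V)$ to
within total variation $\delta$ of $N(\theta,\nu^2)$ for every $|\theta|\le R$.
\end{lemma}

\begin{proof}
Throughout, $a$ is large and $X$ denotes the output variable. We first build a
kernel that is bounded below by a fixed function $q/4$. We then cancel its
error with a perturbation smaller than $q/4$.

\paragraph{1. A kernel with a positive floor.}
Define
\[
r(X)=(1+\eta)a+\eta|X|,\qquad
q(X)=\phi_\rho\{(1+\eta)(a+|X|)\},\qquad
\bar q=\int q .
\]
Then $\phi_\rho(X-x)\ge q(X)$ whenever $|x|\le r(X)$. The probability
$p=P(G<1/s)$ is at most $C_0a^{-\kappa(1-\eta)}$, while
\[
\bar q=\frac2{1+\eta}\bar\Phi\{(1+\eta)a/\rho\}
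=a^{-\kappa(1+\eta)^2/(1+3\eta)^2+o(1)}.
\]
Since $(1+\eta)^2<(1-\eta)(1+3\eta)^2$, we have $p\le\bar q/4$ and
$\bar q\le1$. Put
\[
f(X,x)=\{\phi_\rho(X-x)-q(X)/2\}\ind\{|x|>r(X)\},\qquad
\bar f(x)=\int f(X,x)\,dX .
\]
We check that $\bar f\ge0$. It vanishes for $|x|\le A:=(1+\eta)a$. For $x>A$,
the indicator restricts $X$ to $|X|<D:=(x-A)/\eta$, and
\[
\int_{-D}^D\phi_\rho(X-x)\,dX
\ge\int_A^{A+(1+\eta)D}\phi_\rho
=(1+\eta)\int_0^Dq
\ge\int_{-D}^D\frac q2 .
\]
The case $x<-A$ is symmetric. Consequently
\[
K_1(X\mid x)=\phi_\rho(X-x)-f(X,x)+\bar f(x)q(X)/\bar q
\]
is a probability density in $X$, and $K_1\ge q/2$.

On $\{G\ge1/s\}$, add noise to $V$ to obtain $x\sim N(\theta,s^2)$, and set
\[
K_0=\frac{K_1(\cdot\mid x)-pq/\bar q}{1-p}.
\]
On $\{G<1/s\}$, set $K_0=q/\bar q$. In both cases $K_0$ is a probability
density and $K_0\ge q/4$. With $F_X(z)=\int f(X,x)\phi_s(x-z)\,dx$, its mean is
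\begin{equation}
E_\theta K_0(X)=\phi_\nu(X-\theta)-F_X(\theta)
+\frac{q(X)}{\bar q}\int F_{X'}(\theta)\,dX' .
\label{eq:base}
\end{equation}
The function $F_X$ is entire. Since $|f|\le1$, for $|y|\le b$ we have
\begin{equation}
|F_X(u+\mathrm iy)|\le C\exp\Big[-\frac{\{r(X)-|u|\}_+^2}{2s^2}\Big].
\label{eq:F}
\end{equation}

\paragraph{2. An analytic cutoff.}
Put $\gamma=\pi/(2b)$ and $\tau(z)=(e^{\gamma z}-1)/(e^{\gamma z}+1)$. For
$z=u+\mathrm iy$ with $|y|\le b$, the number $e^{\gamma z}$ has nonnegative
real part. Hence $|\tau|\le1$ and $|1\mp\tau|\le2e^{\mp\gamma u}$. Let $\ell$ be
an even integer in $[e^{\gamma a},3e^{\gamma a}]$. On the strip $|y|\le b$,
\begin{equation}
|1-\tau^\ell|\le\min\{2,\ 6e^{-\gamma(|u|-a)}\}.
\label{eq:cut}
\end{equation}
For real $|\theta|\le R$ we have $|\tau(\theta)|\le1-e^{-\gamma R}$, and so
\begin{equation}
0\le\tau(\theta)^\ell\le\exp\{-e^{\gamma(a-R)}\}=\delta .
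\label{eq:flat}
\end{equation}
Define
\[
w=\frac{r(X)-a}2=\frac{\eta(a+|X|)}2,\qquad
m=\lceil w/s^2\rceil,\qquad
\widetilde F_X=F_X\,(1-\tau^\ell)^m .
\]
By \eqref{eq:F} and \eqref{eq:cut}, on the strip,
\[
|\widetilde F_X(u+\mathrm iy)|\le
\begin{cases}
C2^me^{-w^2/(2s^2)}\le Ce^{-w^2/(4s^2)},&|u|\le a+w,\\[2pt]
Ce^{-\gamma m(|u|-a)/2},&|u|>a+w.
\end{cases}
\]
Here we used that $w\ge\eta a/2$ is large. Since $mw\ge w^2/s^2$,
\begin{equation}
\sup_{|y|\le b}\int|\widetilde F_X(u+\mathrm iy)|\,du
\le\varepsilon_X:=C(a+w)e^{-cw^2/s^2}.
\label{eq:strip}
\end{equation}

\paragraph{3. A small unbiased estimator of the error.}
The noise $V-\theta$ has characteristic function
\[
\Psi(\omega)=Ee^{-\omega^2/(2G^2)}
\ge Ee^{-\omega^2/(2\sigma^2Z^2)}=e^{-|\omega|/\sigma},
\]
where the last expression is the characteristic function of a Cauchy law. Let
$\mathcal A_X(\omega)=\int\widetilde F_X(u)e^{-\mathrm i\omega u}\,du$.
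Shifting the contour and using \eqref{eq:strip} gives
$|\mathcal A_X(\omega)|\le\varepsilon_Xe^{-b|\omega|}$. Because $b>1/\sigma$,
the real function
\[
H_X(v)=\frac1{2\pi}\int\frac{\mathcal A_X(\omega)}{\Psi(\omega)}
e^{\mathrm i\omega v}\,d\omega
\]
satisfies $|H_X|\le C\varepsilon_X$. Fourier inversion gives
$E_\theta H_X(V)=\widetilde F_X(\theta)$.

Put $\upsilon=1+|X|/a\ge1$. Then $w^2/s^2=\eta^2a^{2\eta}\upsilon^2/4$ and
$q(X)\ge ca^{-1}\exp(-C\upsilon^2\log a)$. For large $a$, uniformly in $X$,
\begin{equation}
\frac{\sup_v|H_X(v)|}{q(X)}
\le Ca^2\upsilon\exp\{-(ca^{2\eta}-C\log a)\upsilon^2\}\le\frac18 .
\label{eq:small}
\end{equation}

\paragraph{4. The corrected kernel.}
Set
\[
K(X)=K_0(X)+H_X(V)-\frac{q(X)}{\bar q}\int H_{X'}(V)\,dX' .
\]
This integrates to one. It is nonnegative by \eqref{eq:small} and
$K_0\ge q/4$. By \eqref{eq:base}, the total variation distance between
$E_\theta K$ and $N(\theta,\nu^2)$ is at most
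$\int|F_X(\theta)-\widetilde F_X(\theta)|\,dX$. For $|\theta|\le R\le a$,
\eqref{eq:F} and \eqref{eq:flat} bound this integral by
\[
C\delta\int(1+w/s^2)e^{-2w^2/s^2}\,dX\le\delta,
\]
where the last step uses $w/s\ge\eta a^\eta\upsilon/2$ and large $a$.
\end{proof}

\section{Proof of the upper bounds on inflation}

In this section $\zeta_t$ denotes fresh standard normal noise, which is
included in $\cF_t$.

\subsection{Independent gains from a dependent path}

\begin{lemma}
\label{lem:iid}
If $B^2=0$ or $k\ge2$, the data can be mapped, without knowledge of the path,
to independent pairs $(G_t,V_t)$ with $V_t\mid G_t\sim N(\theta_t,G_t^{-2})$.
When $B^2=0$, each $G_t$ can be given the law of $\norm{Bx_0}$. When $k\ge2$,
each $G_t$ can be given the law of $\sigma_2|Z|$.
\end{lemma}

\begin{proof}
Suppose that $B^2=0$. Take $G_t=g_t$ and $V_t=\widehat\theta_t$. Then
$Bx_t=B\xi_{t,1}$. Given $\cF_{t-1}$, this vector is jointly Gaussian with
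$Z_t$, and their covariance is $B^2x_{t-1}/(\sqrt n\,g_t)=0$. Thus
$(Z_t,G_{t+1})$ has a fixed product law given $\cF_{t-1}$. It follows that
$G_1,Z_1,G_2,Z_2,\ldots$ are independent.

Suppose that $k\ge2$. In the span of the top two right singular vectors of $B$,
choose an $\cF_{t-1}$-measurable unit vector $w_t$ orthogonal to $Bx_{t-1}$. Let
$w_0$ be any fixed unit vector in that span. Put
\[
G_{t+1}=\sigma_2|w_t^\trans x_t|\le g_{t+1},\qquad
V_t=\widehat\theta_t+(G_t^{-2}-g_t^{-2})^{1/2}\zeta_t .
\]
For $t\ge1$, orthogonality gives $w_t^\trans x_t=w_t^\trans\xi_{t,1}$, and this
variable is conditionally uncorrelated with $Z_t$. Given $\cF_{t-1}$, the pair
$\{G_t(V_t-\theta_t),\ w_t^\trans x_t\}$ is therefore standard bivariate
normal. Independence follows as before.
\end{proof}

\subsection{Hiding the smallest gains}

\begin{lemma}
\label{lem:hide}
Under (A), $\nu_*\le CT^{1/k}/\sqrt{\log T}$ for large $T$ and every $R$.
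\end{lemma}

\begin{proof}
Let $y=AT^{1/k}$ for a large constant $A$, and put $\nu=y/\sqrt{\log T}$. Output
\[
X_t=\widehat\theta_t+(s_t^2-g_t^{-2})^{1/2}\zeta_t,\qquad
s_t=\max(\nu,\sqrt2/g_t).
\]
Given $\cF_{t-1}$, the error $e_t=X_t-\theta_t$ is $N(0,s_t^2)$. Its covariance
with $x_t$ has norm $1/(\sqrt n\,g_t)$, and $g_t^2s_t^2\ge2$. Hence, given
$\cF_{t-1}$ and $e_t$, the vector $x_t$ is Gaussian with covariance at least
$I/2$. Lemma~\ref{lem:gain}(b) yields
\[
P(s_t>u\mid e_1,\ldots,e_{t-1})\le Cu^{-k}\qquad(u\ge\nu).
\]
The density of $e_t$ given the earlier errors is therefore
$f=(1-p)\phi_\nu+f_1$. Here $p\le C\nu^{-k}$, and $f_1$ is a mixture, of total
mass $p$, of densities $\phi_s$ with $s>\nu$.

On $[-y,y]$ we have $|f-\phi_\nu|\le p\phi_\nu(0)$ and
$\phi_\nu\ge T^{-1/2}\phi_\nu(0)$. Thus
\[
\int_{-y}^y(\sqrt f-\sqrt{\phi_\nu})^2
\le\int_{-y}^y\frac{(f-\phi_\nu)^2}{\phi_\nu}
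\le p^2\sqrt{T\log T}=o(1/T).
\]
Outside this interval, $(\sqrt f-\sqrt{\phi_\nu})^2\le f_1+p\phi_\nu$. The
second term has no more mass there than the first. With $Z$ independent of
$s_t$,
\[
\int_{|e|>y}f_1=P(s_t>\nu,\ s_t|Z|>y\mid e_1,\ldots,e_{t-1})
\le Cy^{-k}E|Z|^k\le\frac{CA^{-k}}T .
\]
Each conditional Hellinger affinity $\int\sqrt{f\phi_\nu}$ is thus at least
$1-\{CA^{-k}+o(1)\}/T$. Integrating from the last date backward, the affinity
between the law of $(e_t)$ and $N(0,\nu^2I_T)$ is at least $1-CA^{-k}-o(1)$.
For large $A$ the total variation distance is at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b) and of the equality in
Theorem~\ref{thm:constant}]
Apply Lemma~\ref{lem:kernel} with $\delta=T^{-2}$ to each pair from
Lemma~\ref{lem:iid}. The total error is at most $1/T$. The hypotheses hold with
$(\kappa,\sigma)=(1,\sigma_2)$ when $k\ge2$. When $B^2=0$, they hold with
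$(\kappa,\sigma)=(k,\sigma_1)$ by Lemma~\ref{lem:gain}(b). Hence
\[
\nu_*\le C\,\frac{R+\log\log T}{\sqrt{\log(R+\log\log T)}} .
\]
The function $u/\sqrt{\log u}$ increases for $u\ge2$, so this bound and
Lemma~\ref{lem:hide} together prove Theorem~\ref{thm:order}(b).

When $B^2=0$, we have $\bar\sigma=\sigma_1$, and $\nu\sim\rho$ in
Lemma~\ref{lem:kernel}. Letting $b\downarrow1/\sigma_1$ and $\eta\downarrow0$
gives $\nu_*\le\{1+o(1)\}\,\bar a/\sqrt{2k\log\bar a}$.
\end{proof}

\end{document}
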